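# Confidence intervals for inverse regression with convolution-type operators: length, observation window and exceptional sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the pointwise confidence intervals of Bissantz and Birke (2009) can be shortened. The setting is deconvolution on $\mathbb R^d$ from an expanding grid, with Gaussian errors of known variance and degree of ill-posedness $\beta\ge d/2$. The signal has an integrable weighted Fourier transform, and its image has a finite moment. For each $D\in[0,d]$ we find, up to logarithmic factors and in the worst case over convolution functions, the shortest length of intervals whose coverage tends to one outside a set of $D$-dimensional Hausdorff measure zero. This length is the sum of a noise term, necessary for every convolution function, and a window term, necessary for one that we construct. For $D=0$ it follows that the exponents in the rate of Bissantz and Birke and in their condition on the grid are optimal. For every $D>0$ the rate improves polynomially, and one estimator serves all $D$.

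Keywords: Confidence intervals, Deconvolution, Hausdorff dimension, Inverse problems, Lower bounds.

## 1 Introduction

Let the data follow the model

$$Y_{\mathbf k}=g(z_{\mathbf k})+\epsilon_{\mathbf k},\qquad g=\Psi*\theta,\qquad z_{\mathbf k}=\frac{\mathbf k}{na_n},\qquad \mathbf k\in\{-n,\dots,n\}^d,\tag{1}$$

with a known function $\Psi$ and $a_n\to0$. The design fills the window $[-1/a_n,1/a_n]^d$, and a wider window means fewer points per unit volume. Bissantz and Birke (2009) construct confidence intervals for $\theta$ and its derivatives which are asymptotically valid at every point. They assume that $\theta$ has an integrable weighted Fourier transform and that $g$ has a finite moment, and they let the window grow like a power of the inverse bandwidth.

We ask whether such a wide window is needed, and how much shorter the intervals can be if they may fail at a few points. Measuring the failure set by Hausdorff measure leads to a common answer. Under the assumptions of Section 2, the best length for a failure set of $\mathcal H^D$-measure zero is

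$$(na_n)^{-d\gamma(D)}+a_n^{r\delta(D)},$$

up to logarithms and in the worst case over $\Psi$. Here $r$ is the order of the moment, and $\gamma,\delta$ are explicit increasing functions. The case $D=0$ is validity everywhere, and $D=d$ is validity almost everywhere.

Later work on model (1) has provided confidence bands (Birke et al., 2010; Proksch et al., 2015), additive estimators (Hildebrandt et al., 2014) and a Berkson version (Proksch et al., 2020). These are upper bounds, and we know of no lower bound that accounts for the window under these assumptions. The exponent $\gamma(0)$ is the classical one (Fan, 1991). Belomestny and Goldenshluger (2021) show that moment conditions can be necessary in density deconvolution, but there the cause is zeros of the characteristic function, which we exclude.

Coverage at most points is studied by Hall and Horowitz (2013) and Cai et al. (2014). The smoothness class is that of Barron (1993). Its $L^2$ minimax rate in direct regression is given, up to logarithms, by Ma and Yang (2026), and formally corresponds to one branch of $\gamma(d)$. The division into sparse and dense cases is familiar from Donoho and Johnstone (1994). The idea of relating a rate to the dimension of an exceptional set comes from harmonic analysis (e.g. Bayart and Heurteaux, 2012).

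Section 2 fixes the assumptions. Section 3 contains the lower bounds, Section 4 the matching intervals, and Section 5 an example and the limits of the results. The proofs are collected in an appendix.

## 2 Prerequisites. Notation, assumptions and exceptional sets

**Notation.** Write $\Phi_u(\omega)=\int e^{i\omega\cdot z}u(z)\,dz$ and

$$[u]_t=(2\pi)^{-d}\int(1+\|\omega\|)^t|\Phi_u(\omega)|\,d\omega .$$

Put $Q=[-1,1]^d$, $N=n^d$ and $M=M_n=Na_n^d$, so that $M$ is the number of design points per unit volume. The target is the derivative $\theta^{(\mathbf j)}(x)$, where $\mathbf j$ is a multi-index of order $j\ge0$.

**Assumption 1.** $\Psi$ is real and integrable, $\Phi_\Psi$ has no zeros, and $\|\omega\|^\beta\Phi_\Psi(\omega)\to C_\Psi\ne0$ as $\|\omega\|\to\infty$, for some $\beta\ge d/2$.

**Assumption 2.** The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with known $\sigma>0$. Moreover $a_n\to0$ and $na_n\to\infty$.

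The restriction $\beta\ge d/2$ is automatic if $\Psi$ is square integrable. For $s>j+1$ and $r>0$, let $\Theta(s,r)$ be the set of real $\theta$ with

$$[\theta]_{s-1}<\infty,\qquad\int\|z\|^r|g(z)|\,dz<\infty .$$

These are the signals admitted by Bissantz and Birke (2009).

**The exponents.** Set

$$\alpha=s-1-j,\qquad\nu=\beta+j,\qquad\kappa=2\alpha+2\nu+d,\qquad\mu=\alpha+\nu+d .$$

For $0\le D\le d$ define

$$\gamma(D)=\min\Big\{\frac{\alpha}{\kappa-D},\frac{2\alpha+D}{2(\kappa+D)}\Big\},\qquad\delta(D)=\min\Big\{\frac{\alpha}{\mu-D},\frac{2\alpha+D}{2\mu}\Big\}.\tag{2}$$

We call the first entry of each minimum sparse and the second dense. The sparse entry attains the minimum when $\gamma\le1/4$, respectively $\delta\le1/2$, and the dense entry does otherwise.

Corollary 4 of Bissantz and Birke requires $Mh^\kappa=O(1)$ and $a_n^r=o(h^\mu)$ for the bandwidth $h$. Its intervals have length of order $(Mh^{2\nu+d})^{-1/2}$, which at best is $M^{-\gamma(0)}$. Their designs therefore satisfy

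$$a_n^r=O(M^{-\mu/\kappa}).\tag{3}$$

**Exceptional sets.** Let $I_n(x)$ be intervals whose endpoints are Borel functions of $x$ and the data. For a sequence of lengths $\ell_n>0$ put

$$p_n(x)=P_\theta\big(\theta^{(\mathbf j)}(x)\in I_n(x),\ |I_n(x)|\le\ell_n\big),$$

$$\mathcal E(\theta)=\{x:p_n(x)\not\to1\},\qquad\mathcal E_0(\theta)=\{x:\liminf_n p_n(x)=0\}.$$

The upper bound concerns $\mathcal E$ and the lower bounds concern the smaller set $\mathcal E_0$, so the nominal level plays no role. Recall that $\mathcal H^0$-null means empty and $\mathcal H^d$-null means Lebesgue null.

## 3 Lower bounds

### 3.1 The effect of the noise

The first bound holds for every convolution function. The signal in it does not change with $n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $D\in[0,d]$, and suppose that $\liminf_n\ell_nM_n^{\gamma(D)}=0$. Then for every sequence of intervals there is $\theta\in\Theta(s,r)$ with*

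$$\mathcal H^D(\mathcal E_0(\theta))>0 .$$

*One can arrange that $\mathcal E_0(\theta)$ contains the origin if $D=0$, and almost every point of $Q$ if $D=d$.*

### 3.2 The effect of the window

Assumption 1 allows $\Psi$ to have faint, distant echoes at high frequencies. Through such an echo, $\theta$ near the origin depends on a part of $g$ that lies outside the window.

**Theorem 2.** *Fix $\beta\ge d/2$, $\mathbf j$, $s$, $r$ and $D\in[0,d]$. There is a function $\Psi$ satisfying Assumption 1 with the following property. For every design as in Assumption 2, every sequence $\ell_n$ with*

$$\liminf_n\ \ell_n\,a_n^{-r\delta(D)}\log^2(1/a_n)=0,$$

*and every sequence of intervals, the conclusion of Theorem 1 holds. If $\beta>d$, then $\Psi$ can be chosen to be a probability density.*

The function $\Psi$ is fixed before the design. Taking $D=0$ shows that the exponent $\mu=\beta+s+d-1$ in the window condition of Bissantz and Birke is sharp. Indeed, if $h=M^{-1/\kappa}$ and $a_n^r\ge h^{\mu'}$ for some $\mu'<\mu$, then for this $\Psi$ no intervals of length $O(M^{-\gamma(0)})$ are valid at the origin for all signals.

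## 4 Shortened confidence intervals

Put $\rho_n(D)=M_n^{-\gamma(D)}+a_n^{r\delta(D)}$.

**Theorem 3.** *Under Assumptions 1 and 2 there is an estimator $\hat\theta_n^{(\mathbf j)}$, not depending on $s$, $r$ or $D$, with the following property. If $\theta\in\Theta(s,r)$, $D\in[0,d]$ and*

$$\frac{\ell_n}{\rho_n(D)(\log n)^{8d+11}}\to\infty,$$

*then the intervals $\hat\theta_n^{(\mathbf j)}(x)\pm\ell_n/2$ satisfy $\mathcal H^D(\mathcal E(\theta))=0$.*

The estimator applies a nonlinear correction to a Fourier estimator in each dyadic frequency band. A risk bound for each $n$ would not prove the theorem. The grids are not nested, so the points with a large error could move with $n$ and sweep out a large set. The proof reduces all sample sizes of comparable resolution and window to one Gaussian experiment.

Define $\Gamma(D)$ by

$$\frac1{\Gamma(D)}=\frac1{\gamma(D)}+\frac d{r\,\delta(D)} .$$

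**Corollary 4.** *Let Assumptions 1 and 2 hold and let $D\in[0,d]$. Call a sequence of lengths attainable if some intervals have $\mathcal H^D(\mathcal E(\theta))=0$ for all $\theta\in\Theta(s,r)$.*

*(a) For every $\Psi$ and every design satisfying (3), the length $M^{-\gamma(D)}(\log n)^{8d+12}$ is attainable, and no length $o(M^{-\gamma(D)})$ is.*

*(b) For every $\Psi$, the length $N^{-\Gamma(D)}(\log n)^{8d+12}$ is attainable with $a_n=N^{-\Gamma(D)/(r\delta(D))}$. For the function $\Psi$ of Theorem 2, the length $N^{-\Gamma(D)}(\log n)^{-3}$ is not attainable with any $a_n$.*

The value $\Gamma(0)=\alpha/(\kappa+d\mu/r)$ is the exponent that Bissantz and Birke's conditions yield when $h$ and $a_n$ are optimised. It is therefore the best possible for validity at every point. Since $\Gamma$ is strictly increasing, every $D>0$ gives a polynomial gain.

## 5 An example and remarks

Take $d=1$, $\beta=2$, $j=0$, $s=3$ and $r=5$. Then $\gamma(D)=2/(9-D)$ and $\Gamma(D)=5/(25-3D)$. For the Laplace density and any design satisfying (3), the optimal exponent of $M$ rises from $2/9$ at every point to $1/4$ almost everywhere. For the worst convolution function and the best window, the exponent of $N$ rises from $1/5$ to $5/22$.

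The results have the following limits.

- The set $\mathcal E(\theta)$ depends on the unknown signal, and choosing $\ell_n$ requires $s$ and $r$.
- The window term is a worst case. It is not claimed to be necessary for a given $\Psi$ such as the Laplace density.
- We make no claim that the estimator can be computed efficiently.
- The reduction to one experiment uses Gaussian errors and $\beta\ge d/2$. Other error laws and smaller $\beta$ are not treated.

## 6 Appendix: Proofs

Constants $C,c>0$ may change from line to line. They never depend on $n$ or on the frequency $\lambda$.

Assumption 1 gives $|\Phi_\Psi(\omega)|\asymp(1+\|\omega\|)^{-\beta}$. Hence $\theta\mapsto g$ maps $\Theta(s,r)$ onto the Banach space of real functions with

$$\|g\|_*=[g]_{\alpha+\nu}+\int(1+\|z\|)^r|g(z)|\,dz<\infty .$$

We have $\theta^{(\mathbf j)}=Lg$, where $L$ is the Fourier multiplier with symbol $\Lambda(\omega)=(-i\omega)^{\mathbf j}/\Phi_\Psi(\omega)$. In particular $\sup|Lg|\le C[g]_\nu$. We use the sampling identity

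$$\sum_{p\in\mathbb Z^d}|G(p/b)|^2=b^d\|G\|_2^2\qquad\text{if }G\in L^2,\ \operatorname{supp}\Phi_G\subset[-b,b]^d.\tag{4}$$

For a finite array $c=(c_p)$, let $\hat c(t)=\sum_pc_pe^{it\cdot p}$, and let $\|\hat c\|_1$ be the mean of $|\hat c|$ over a period cube.

Fix an even smooth function $\eta$ with $0\le\eta\le1$, equal to one on $[-\frac12,\frac12]^d$ and supported in $Q$. We take it in the Gevrey class of order two, so that $|\Phi_\eta(y)|\le Ce^{-c\sqrt{\|y\|}}$.

### 6.1 Two lemmas for the lower bounds

Choose $u$ with $u(0)=3$ such that $\Phi_u$ is smooth, even, nonnegative and compactly supported in $\{\frac12<\|\omega\|<1,\ \omega_1\cdots\omega_d\ne0\}$. Fix $\varepsilon_0\in(0,1)$ with $u\ge2$ on the ball $B(0,\varepsilon_0)$.

The constant $C_\Psi$ is real because $\Psi$ is. Put $\Lambda_0(\omega)=(-i\omega)^{\mathbf j}\|\omega\|^\beta/C_\Psi$, and define a real Schwartz function $\phi$ by $\Phi_\phi=\Phi_u/\Lambda_0$.

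For $\lambda\ge1$ and a large constant $R_0$, set

$$q=\lceil\lambda^{D/d}/R_0\rceil,\qquad S(\lambda)=\bigcup_{\|p\|_\infty\le q}B(p/q,\varepsilon_0/\lambda).$$

Then $q\le\lambda$ and $q^d\asymp\lambda^D$. For real arrays supported in $\|p\|_\infty\le2q$, let

$$G_c(z)=\lambda^{-\alpha-\nu}\sum_pc_p\phi(\lambda(z-p/q)),\qquad U_c(x)=\lambda^{-\alpha}\sum_pc_pu(\lambda(x-p/q)).$$

**Lemma 5.** *Uniformly in $c$, as $\lambda\to\infty$:*

*(a) $[G_c]_{\alpha+\nu}\le C\|\hat c\|_1\le C\|c\|_2$ and $\|G_c\|_2^2\le C\lambda^{-\kappa}\|c\|_2^2$.*

*(b) $\int(1+\|z\|)^r|G_c|\le C\lambda^{-\mu}\sum_p|c_p|$.*

*(c) $\Phi_{U_c}=\Lambda_0\Phi_{G_c}$ and $\sup|LG_c-U_c|=o(\lambda^{-\alpha}\|\hat c\|_1)$.*

*(d) If $\|c\|_\infty\le1$ and $|c_p|\ge2^{-d}$, then $|U_c|\ge2^{-d}\lambda^{-\alpha}$ on $B(p/q,\varepsilon_0/\lambda)$.*

*Proof.* We have

$$\Phi_{G_c}(\omega)=\lambda^{-\alpha-\nu-d}\Phi_\phi(\omega/\lambda)\hat c(\omega/q).$$

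Its support lies in $\lambda/2<\|\omega\|<\lambda$ and is covered by $O((\lambda/q)^d)$ period cubes of $\hat c(\cdot/q)$. This gives (a). Part (b) is the triangle inequality. Part (c) holds because $\Lambda_0$ is homogeneous of degree $\nu$ and $\Lambda-\Lambda_0=o(\lambda^\nu)$ on this support.

For (d), the $p$th term of the sum has modulus at least $2^{1-d}$. Since $\lambda/q\ge R_0/2$ eventually, the other terms add up to at most $2^{-d}$ if $R_0$ is large enough. □

We use the unit arrays $e_p$ and the Fejér array $F_p=\prod_{i=1}^d(1-|p_i|/2q)_+$. The latter satisfies

$$\|\hat F\|_1=1,\qquad\sum_pF_p\le C\lambda^D,\qquad2^{-d}\le F_p\le1\quad\text{for }\|p\|_\infty\le q .$$

The next lemma uses a random series and Fatou's lemma, as in the individual lower bounds of Antos et al. (2000).

**Lemma 6.** *Let $n_m\uparrow\infty$ and $\lambda_m\to\infty$, and let $\mathcal F_m$ be finite families of real Schwartz functions. Suppose that*

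*(i) $\|\sum_{G\in\mathcal F_m}\xi_GG\|_*\le C2^{-m}$ whenever all $|\xi_G|\le1$;*

*(ii) $\max_{G\in\mathcal F_m}\sum_{\mathbf k}G(z_{\mathbf k})^2\to0$, where the sum is over the design of size $n_m$;*

*(iii) $\inf_{x\in S(\lambda_m)}\max_{G\in\mathcal F_m}|LG(x)|/\ell_{n_m}\to\infty$.*

*Then the conclusion of Theorem 1 holds.*

*Proof.* Take independent $\xi_G$, uniform on $[-1,1]$, and put $g=\sum_m\sum_{G\in\mathcal F_m}\xi_GG$. By (i), this defines a random $\theta\in\Theta(s,r)$.

For $x\in S(\lambda_m)$ choose $G$ attaining the maximum in (iii), and write $g=g_0+\xi_GG$. The laws of the data under $g$ and $g_0$ differ in total variation by at most $\sigma^{-1}(\sum G(z_{\mathbf k})^2)^{1/2}$. Under $g_0$ the data are independent of $\xi_G$. A fixed interval of length at most $\ell_{n_m}$ contains $Lg_0(x)+\xi_GLG(x)$ with $\xi_G$-probability at most $\ell_{n_m}/|LG(x)|$. Therefore

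$$\sup_{x\in S(\lambda_m)}E_\xi\,p_{n_m}(x)\to0 .$$

By Fatou's lemma, each point of $S=\limsup_mS(\lambda_m)$ lies in $\mathcal E_0(\theta)$ almost surely. By Fubini's theorem, for any finite Borel measure $\pi$ on $S$ there is $\theta$ with $\pi(S\setminus\mathcal E_0(\theta))=0$. It remains to choose $\pi$. For $D=0$ take the point mass at the origin.

Let $D>0$, and consider all balls $B(p/q_m,\varepsilon_0/\lambda_m)$ with $\|p\|_\infty\le mq_m$. In the interior of $Q$ their limsup set is $S$. Replace their radii by $(\varepsilon_0/\lambda_m)^{D/d}\ge c/q_m$. Since $q_m\to\infty$, the enlarged balls of stage $m$ cover a fixed proportion of any given cube for all large $m$. So does their limsup set, which thus has full Lebesgue measure by the density theorem. For $D=d$ we can therefore take Lebesgue measure on $Q\cap S$.

For $0<D<d$ we use the mass transference principle (Beresnevich and Velani, 2006, Theorem 2). It states that if $r_k\to0$ and $\limsup B(x_k,r_k^{D/d})$ has full Lebesgue measure, then $\limsup B(x_k,r_k)$ has infinite $\mathcal H^D$-measure in every ball. Hence $\mathcal H^D(S)=\infty$. Frostman's lemma (Mattila, 1995, Theorem 8.8) gives a nonzero finite measure $\pi$ on $S$ with $\pi(B(x,t))\le t^D$ for all $x$ and $t$. Every set of full $\pi$-measure has positive $\mathcal H^D$-measure. □

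### 6.2 Proof of Theorem 1

Choose $n_m\uparrow\infty$ with $\ell_{n_m}M^{\gamma(D)}\le4^{-m}$, where $M=M_{n_m}$. In both cases below $\lambda\le M^{1/d}$, because $\kappa-D\ge2\beta\ge d$. Thus (4) bounds the sum in (ii) by $M\|G\|_2^2$.

*Sparse case.* Take $\lambda=M^{1/(\kappa-D)}$ and $\mathcal F_m=\{2^{-m}G_F\}$. Parts (a) and (b) of Lemma 5 give (i). The sum in (ii) is at most $C4^{-m}M\lambda^{D-\kappa}=C4^{-m}$. By parts (c) and (d), the maximum in (iii) is at least

$$c2^{-m}\lambda^{-\alpha}=c2^{-m}M^{-\gamma(D)} .$$

*Dense case.* Take $\lambda=M^{1/(\kappa+D)}$ and $\mathcal F_m=\{2^{-m}\lambda^{-D/2}G_{e_p}:\|p\|_\infty\le q\}$. A sum as in (i) equals $G_c$ with $\|c\|_2\le C2^{-m}$ and $\sum|c_p|\le C2^{-m}\lambda^{D/2}$, so (i) holds. The sum in (ii) is at most $C4^{-m}M\lambda^{-D-\kappa}=C4^{-m}$. The maximum in (iii) is at least

$$c2^{-m}\lambda^{-\alpha-D/2}=c2^{-m}M^{-\gamma(D)} .$$

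In both cases Lemma 6 applies. □

### 6.3 Proof of Theorem 2

*Step 1: the convolution function.* By Rudin (1959) there is a sequence of signs $\varrho_k$ with $|\sum_{k=1}^K\varrho_ke^{ikt}|\le5\sqrt K$ for all $K$ and $t$. Tensor products give an array of signs $\varrho$, indexed by $\|p\|_\infty\le q$, with $|\hat\varrho|\le5^d(2q+1)^{d/2}$.

For $l\ge2$ let $\lambda=2^l$, with the corresponding $q$. Define $P_l$, an array $c$, and a point $t_l=(\tau_l,0,\dots,0)$ according to the entry that attains $\delta(D)$:

- *Sparse case:* $P_l=1$, $c=F$ and $\tau_l=\lambda^{(\mu-D)/r}$.
- *Dense case:* $P_l(\omega)=5^{-d}(2q+1)^{-d/2}\hat\varrho(\omega/q)$, $c=e_0$ and $\tau_l=\lambda^{\mu/r}$.

In both cases $P_l$ is a trigonometric polynomial with frequencies in $Q$, and $|P_l|\le1$.

Let $\Phi_0$ be smooth, even, positive and equal to $\|\omega\|^{-\beta}$ for $\|\omega\|\ge1$. Let $\zeta$ be smooth and even, with values in $[0,1]$, compactly supported in $\{\frac12<\|\omega\|<1\}$ and equal to one on $\operatorname{supp}\Phi_u$. Define

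$$\Phi_\Psi(\omega)=\Phi_0(\omega)\Big(1-\sum_{l\ge2}l^{-2}\zeta(2^{-l}\omega)P_l(\omega)e^{i\omega\cdot t_l}\Big).\tag{5}$$

The summands have disjoint supports. Hence $\Phi_\Psi$ has no zeros and $\|\omega\|^\beta\Phi_\Psi\to1$. Hermitian symmetry makes $\Psi$ real.

The inverse transform of $\Phi_0$ is integrable, by a dyadic decomposition. The coefficients of $P_l$ have absolute sum at most $C\lambda^{D/2}$. So the $l$th term of (5) contributes at most $Cl^{-2}\lambda^{D/2-\beta}\le Cl^{-2}$ to $\|\Psi\|_1$. Thus Assumption 1 holds.

*Step 2: the echo.* Put $G=G_c(\cdot+t_l)$. On the support of $\Phi_G$ we have $\Lambda=\Lambda_0/(1-l^{-2}P_le^{i\omega\cdot t_l})$. Expanding the geometric series gives

$$LG=\sum_{k\ge0}l^{-2k}J_k,\qquad J_k(x)=(2\pi)^{-d}\int e^{i\omega\cdot((k-1)t_l-x)}P_l(\omega)^k\,\Phi_{U_c}(\omega)\,d\omega .$$

The term $J_1$ equals $U_F$ in the sparse case and $5^{-d}(2q+1)^{-d/2}U_\varrho$ in the dense case. By Lemma 5(d), $|J_1|\ge c\,\tau_l^{-r\delta(D)}$ on $S(\lambda)$ in both cases.

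Let $k\ne1$ and $x\in2Q$. For large $l$ we have $|(k-1)\tau_l-x_1|\ge(k+1)\tau_l/4$. Bernstein's inequality bounds the $b$th derivative of $P_l^k$ in $\omega_1$ by $k^b$. The $b$th derivative of $\Phi_{U_c}$ in $\omega_1$ has $L^1$ norm at most $C_b\lambda^d$. Integrating by parts $b$ times yields

$$|J_k(x)|\le C_b\lambda^d\tau_l^{-b},$$

uniformly in $k\ne1$. Since $\tau_l$ is a positive power of $\lambda$, these terms are negligible.

*Step 3: hiding the signal.* Put $\tilde G=(\eta(\cdot/6)G_c)(\cdot+t_l)$. The bumps in $G_c$ are centred in $2Q$, and $\eta(\cdot/6)=1$ on $3Q$. So every derivative of $G-\tilde G$ has $L^1$ norm $O(\lambda^{-b})$ for every $b$, and hence $[G-\tilde G]_{\alpha+\nu}=O(\lambda^{-b})$ for every $b$. Together with Step 2, this gives for large $l$

$$|L\tilde G|\ge c\,l^{-2}\tau_l^{-r\delta(D)}\qquad\text{on }S(\lambda).$$

By Lemma 5(a), (b) and the choice of $\tau_l$,

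$$\|\tilde G\|_*\le C+C\tau_l^r\lambda^{-\mu}\sum_p|c_p|\le C .$$

Given $n$, take the least $l$ with $\tau_l\ge1/a_n+6$. Then $\tilde G$ vanishes on the window, $\tau_l\le C/a_n$ and $l\le C\log(1/a_n)$. Choose $n_m\uparrow\infty$ along which $\ell_na_n^{-r\delta(D)}\log^2(1/a_n)\le4^{-m}$. Lemma 6 applies with $\mathcal F_m=\{2^{-m}\tilde G\}$.

*Step 4: positivity.* Let $\beta>d$, and define $\Xi$ by $\Phi_\Xi(\omega)=\prod_i(1-d|\omega_i|)_+^2$. Each one-dimensional factor of $\Xi$ is a rescaled version of $(y-\sin y)/y^3$. Thus $\Xi$ is integrable and $\Xi(z)\ge c(1+\|z\|)^{-2d}$.

The inverse transform of $\Phi_0$ is bounded in modulus by $C\Xi$. The $l$th term of (5) has inverse transform

$$l^{-2}\lambda^{d-\beta}\sum_{\|p\|_\infty\le q}b_p\,\chi(\lambda(z-t_l-p/q)),$$

with $|b_p|\le1$ and a fixed Schwartz function $\chi$. It is bounded in modulus by $Cl^{-2}\Xi(z-t_l)$. Adding $C\Xi+C\sum_{l\ge2}l^{-2}\Xi(\cdot-t_l)$ therefore makes $\Psi$ nonnegative.

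This changes $\Phi_\Psi$ only on the unit ball, where it was positive, and by a term with nonnegative real part. So no zeros arise and Steps 2 and 3 are unaffected. Finally, normalise $\Psi$ to have integral one. □

### 6.4 A finite-dimensional estimator

Let $H\ge2$, $1\le R\le e^H$ and $\mathcal G=\mathbb Z^d\cap[-R,R]^d$. Let $\mathcal A\subset\mathbb R^{\mathcal G}$ be the convex hull of the vectors $(\cos(\omega\cdot p+\varphi))_{p\in\mathcal G}$ with $(\omega,\varphi)\in[0,2\pi]^{d+1}$. It is the unit ball of a norm $\|\cdot\|_{\mathcal A}\ge\|\cdot\|_\infty$. Equally spaced samples of a real function $f$ have $\mathcal A$-norm at most $[f]_0$.

The following lemma combines Maurey's sampling argument (Pisier, 1981) with a constrained minimum-norm estimator in the style of Candès and Tao (2007).

**Lemma 7.** *For $\varsigma>0$ there is a Borel map $X\mapsto\hat v$, depending only on $\mathcal G$, $H$ and $\varsigma$, with the following property. If $X=v+\varsigma Z$ with $Z$ standard normal, then with probability at least $1-e^{-H}$,*

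$$\|\hat v-v\|_\infty\le\min\{2\|v\|_{\mathcal A},CH\varsigma\},\qquad\#\{p:|\hat v_p-v_p|>\rho\}\le\frac{CH^2\varsigma^2\|v\|_{\mathcal A}^2}{\rho^4}\quad\text{for all }\rho>0 .$$

*Proof.* We first show that for $t=1,2,4,\dots$ the set $\mathcal A$ has a $1/t$-net $\mathcal N_t$ in the supremum norm with $\log|\mathcal N_t|\le Ct^2H^2$. For $t>|\mathcal G|$, a coordinate grid suffices.

Otherwise write $w\in\mathcal A$ as the mean of a random cosine vector. By Hoeffding's inequality and a union bound, some average of $\lceil8t^2\log(4|\mathcal G|)\rceil$ cosine vectors is within $1/(2t)$ of $w$. Rounding each $(\omega,\varphi)$ to mesh $1/(2t(dR+1))$ costs another $1/(2t)$ and leaves $(CtR)^{d+1}$ possible cosines. Since $\log(CtR)\le CH$, the claim follows.

For $y\in\mathcal N_t$ define $\mathsf s_p=\operatorname{sgn}(y_p)1\{|y_p|>2/t\}$. Let $\mathcal C$ be the set of $x\in\mathbb R^{\mathcal G}$ with $\|x\|_\infty\le C_1H$ and

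$$|\mathsf s\cdot x|\le C_1tH\|\mathsf s\|_2\qquad\text{for all }t\text{ and all }y\in\mathcal N_t .$$

This set is compact, convex and symmetric. For large $C_1=C_1(d)$,

$$P(Z\notin\mathcal C)\le2|\mathcal G|e^{-C_1^2H^2/2}+\sum_t2|\mathcal N_t|e^{-C_1^2t^2H^2/2}\le e^{-H}.$$

Let $\hat v$ minimise $\|\cdot\|_{\mathcal A}$ over $X-\varsigma\mathcal C$, taking the minimiser of least Euclidean norm. Suppose $Z\in\mathcal C$, and put $B=\|v\|_{\mathcal A}$. Then $v$ is feasible, so

$$\hat v-v\in2B\mathcal A\cap2\varsigma\mathcal C .$$

This gives the first bound, and also the second for $\rho\ge2B$.

For $\rho<2B$ put $w=(\hat v-v)/(2B)$. Choose a dyadic $t\in[6B/\rho,12B/\rho)$ and $y\in\mathcal N_t$ within $1/t$ of $w$. Let $k$ be the size of the support of the corresponding $\mathsf s$. This support contains every $p$ with $|\hat v_p-v_p|>\rho$, and $\mathsf s_pw_p\ge1/t$ on it. Hence

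$$k/t\le\mathsf s\cdot w\le C_1tH\varsigma\sqrt k/B .$$

So $k\le C_1^2H^2\varsigma^2t^4/B^2$, which is the second bound. □

### 6.5 Proof of Theorem 3

We construct the estimator on $Q$. The same construction and bounds apply to each translate $x_0+Q$, with $x_0+p/\lambda$ in place of $p/\lambda$, and countably many translates cover $\mathbb R^d$. Constants in the error bounds may depend on $\theta$. We take $n$ large and write $\gamma=\gamma(D)$, $\delta=\delta(D)$.

Let $M_*$ and $T$ be the largest powers of two not exceeding $M$ and $1/a_n$. Call $(M_*,T)$ the *type* of $n$, and put $H=\log_2(M_*T)$. Then $H\asymp\log n$, and at most $H+1$ types share a value of $H$.

*Step 1: frequency bands.* Let $\psi_1=\eta$ and $\psi_\lambda=\eta(\cdot/\lambda)-\eta(2\cdot/\lambda)$ for $\lambda=2,4,\dots$. Define $K_\lambda$ by $\Phi_{K_\lambda}=\psi_\lambda\Lambda$, and put $f_\lambda=K_\lambda*g$. Then $[f_\lambda]_0\le C\lambda^{-\alpha}$.

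We use the at most $H+1$ bands with $\lambda\le M_*^{1/d}$. The remaining bands contribute at most $CM^{-\alpha/d}$ to $\theta^{(\mathbf j)}$. This is at most $CM^{-\gamma}$, because $\gamma\le\alpha/(\kappa-d)\le\alpha/d$.

With $\Phi_W=\eta(\cdot/2)$, Poisson summation gives

$$f_\lambda(x)=\sum_{p\in\mathbb Z^d}f_\lambda(p/\lambda)W(\lambda x-p),\qquad|W(y)|\le Ce^{-c\sqrt{\|y\|}}.\tag{6}$$

Put $g_T=g\,\eta(\cdot/T)$. Since $[\cdot]_t$ is submultiplicative, $[g_T]_{\alpha+\nu}\le C$. Split $f_\lambda(p/\lambda)=v_p+w_p$, where

$$v_p=(K_\lambda*g_T)(p/\lambda),\qquad w_p=(K_\lambda*(g-g_T))(p/\lambda).$$

On $\mathcal G=\{p:\|p\|_\infty\le\lambda+H^3\}$ we have $\|v\|_{\mathcal A}\le C\lambda^{-\alpha}$.

*Step 2: one experiment for each type.* For $p\in\mathcal G$ let

$$V_p=\frac1M\sum_{\mathbf k}Y_{\mathbf k}\,\eta(z_{\mathbf k}/T)\,K_\lambda(p/\lambda-z_{\mathbf k}),\qquad\varsigma_0=\lambda^{\nu+d/2}M_*^{-1/2}.$$

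For any array $c$, identity (4) and Parseval's identity give

$$\operatorname{Var}(c\cdot V)\le\frac{\sigma^2}M\Big\|\sum_pc_pK_\lambda(p/\lambda-\cdot)\Big\|_2^2\le C\varsigma_0^2\|c\|_2^2 .$$

The function $g_T$ is supported in the window, so for almost every $\omega$

$$\frac1M\sum_{\mathbf k}g_T(z_{\mathbf k})e^{i\omega\cdot z_{\mathbf k}}=\sum_{m\in\mathbb Z^d}\Phi_{g_T}(\omega+2\pi M^{1/d}m).$$

The term $m=0$ produces $v_p$. For $\omega\in[-\lambda,\lambda]^d$, the other terms involve disjoint sets of frequencies of norm at least $M^{1/d}$. Hence

$$|EV_p-v_p|\le C\lambda^\nu M^{-(\alpha+\nu)/d}\le C\lambda^\nu M^{-1/2},\qquad\|EV-v\|_2\le CH^{3d/2}\varsigma_0 .$$

Put $\varsigma=H^{2d+2}\varsigma_0$. Add to $V$ an independent centred Gaussian vector with the known covariance $\varsigma^2I-\operatorname{Cov}V$, which is positive definite for large $n$. The resulting vector $X$ is within $CH^{-2}$ in total variation of

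$$\mathcal N(v,\varsigma^2I).\tag{7}$$

The law (7) depends on $n$ only through its type. Apply the map of Lemma 7 to $X$, and set

$$\tilde f(x)=\sum_\lambda\sum_{p\in\mathcal G}\hat v_pW(\lambda x-p).$$

Define $\hat\theta_n^{(\mathbf j)}(x)$ as the smallest conditional median of $\tilde f(x)$ given the data. Its probability of exceeding any given error is at most twice that of $\tilde f(x)$, so it suffices to study $\tilde f$.

*Step 3: counting large errors.* Work under (7), on the event $\Omega$ of Lemma 7. Put

$$\rho=H^{8d+10}(M_*^{-\gamma}+T^{-r\delta}),\qquad y_1=C\lambda^{-\alpha}/\rho,\qquad y_2=CH\varsigma/\rho .$$

For large $C$, the number of $p$ with $|\hat v_p-v_p|>\rho$ is zero unless $y_1,y_2\ge1$, and it is at most $y_1^2y_2^2$. It is therefore at most $y_1^{b_1}y_2^{b_2}$ whenever $b_1,b_2\ge2$. For large $H$,

$$y_1\le H^{-6d-6}\lambda^{-\alpha}M_*^{\gamma},\qquad y_2\le H^{-6d-6}\lambda^{\nu+d/2}M_*^{\gamma-1/2}.$$

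Take $(b_1,b_2)=(1/\gamma-2,\,2)$ if $\gamma\le1/4$, and $(b_1,b_2)=(2,\,4\gamma/(1-2\gamma))$ otherwise. The powers of $M_*$ cancel. The exponent of $\lambda$ is $\kappa-\alpha/\gamma$ in the first case and $2(\kappa\gamma-\alpha)/(1-2\gamma)$ in the second. By (2) it equals $D$. So the count is at most $H^{-6d-6}\lambda^D$.

Next consider $w$. The moment condition gives $|\Phi_{g-g_T}|\le CT^{-r}$. Put $A=\lambda^{\nu+d}T^{-r}$. The Fourier transform of $K_\lambda*(g-g_T)$ is bounded by $CA\lambda^{-d}$ and has $L^1$ norm at most $C\min(A,\lambda^{-\alpha})$. By (4),

$$\|w\|_\infty\le C\min(A,\lambda^{-\alpha}),\qquad\sum_pw_p^2\le CA\min(A,\lambda^{-\alpha}).$$

With $y_3=CA/\rho$, the number of $p$ with $|w_p|>\rho$ is zero unless $y_1,y_3\ge1$, and it is at most $y_3\min(y_1,y_3)$. It is therefore at most $y_3y_1^{1/\delta-1}$ if $\delta\le1/2$, and at most $y_3^{2\delta}y_1^{2-2\delta}$ if $1/2<\delta\le1$. For large $H$,

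$$y_1\le H^{-6d-6}\lambda^{-\alpha}T^{r\delta},\qquad y_3\le H^{-6d-6}\lambda^{\nu+d}T^{r\delta-r}.$$

The powers of $T$ cancel. The exponent of $\lambda$ is $\mu-\alpha/\delta$ in the first case and $2\mu\delta-2\alpha$ in the second, and again it equals $D$.

Consequently the set $\mathcal B=\{p\in\mathcal G:|\hat v_p-f_\lambda(p/\lambda)|>2\rho\}$ satisfies

$$|\mathcal B|\le2H^{-6d-6}\lambda^D\qquad\text{on }\Omega.\tag{8}$$

*Step 4: a deterministic exceptional set.* For each type and band define, under (7),

$$\mathcal P=\{p\in\mathcal G:P(\Omega\cap\{p\in\mathcal B\})>H^{-3d-2}\}.$$

By (8), $|\mathcal P|\le2H^{-3d-4}\lambda^D$. Let $E_H$ be the union of the cubes $\{x:\|\lambda x-p\|_\infty\le H^3\}$ over $p\in\mathcal P$, all bands and all types with the given $H$. These cubes satisfy

$$\sum(\operatorname{diam})^D\le C(H+1)^2H^{-3d-4}H^{3D}\le CH^{-2}.$$

This is summable in $H$, so $\mathcal H^D(\limsup_HE_H)=0$. For $D=0$ the same bound says that $E_H$ is eventually empty.

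Let $x\in Q\setminus E_H$ and fix a band. There are $O(H^{3d})$ indices $p$ with $\|\lambda x-p\|_\infty\le H^3$. All belong to $\mathcal G$ and none to $\mathcal P$. With probability $1-O(H^{-2})$ under (7), the event $\Omega$ holds and none of them lies in $\mathcal B$.

On that event, the coefficient errors in (6) are at most $2\rho$ for these indices and at most $C$ for all others. The error of the band at $x$ is then at most

$$C\rho+Ce^{-cH^{3/2}}\le C\rho,$$

since $\rho\ge2^{-H}$.

Passing from (7) to the actual law of $X$ costs another $O(H^{-2})$ in probability. Summing over the bands, we obtain with probability $1-O(1/H)$

$$|\tilde f(x)-\theta^{(\mathbf j)}(x)|\le CH\rho\le C(\log n)^{8d+11}\rho_n(D)=o(\ell_n).$$

Thus $\mathcal E(\theta)\cap Q\subset\limsup_HE_H$. □

### 6.6 Proof of Corollary 4

Since $\mu\le\kappa$, comparing the entries in (2) gives $\delta(D)\mu/\kappa\ge\gamma(D)$. Under (3) we therefore have $\rho_n(D)=O(M^{-\gamma(D)})$, and (a) follows from Theorems 1 and 3.

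For the design in (b), both terms of $\rho_n(D)$ equal $N^{-\Gamma(D)}$, so Theorem 3 applies. For an arbitrary design, the identity $N=Ma_n^{-d}$ forces

$$\max\{M^{-\gamma(D)},a_n^{r\delta(D)}\}\ge N^{-\Gamma(D)} .$$

One of the two terms satisfies this inequality for infinitely many $n$. Since $\log(1/a_n)\le\log n$ eventually, Theorem 1 or Theorem 2 applies to $\ell_n=N^{-\Gamma(D)}(\log n)^{-3}$. □

## References

Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* **83**, 91–100.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39**, 930–945.

Bayart, F. and Heurteaux, Y. (2012). Multifractal analysis of the divergence of Fourier series. *Ann. Sci. Éc. Norm. Supér.* **45**, 927–946.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49**, 615–649.

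Beresnevich, V. and Velani, S. (2006). A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures. *Ann. of Math.* **164**, 971–992.

Birke, M., Bissantz, N. and Holzmann, H. (2010). Confidence bands for inverse regression models. *Inverse Problems* **26**, 115020.

Bissantz, N. and Birke, M. (2009). Asymptotic normality and confidence intervals for inverse regression models with convolution-type operators. *J. Multivariate Anal.* **100**, 2364–2375. Numbering follows the preprint of July 2008.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* **109**, 1054–1070.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277–303.

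Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.* **41**, 1892–1921.

Hildebrandt, T., Bissantz, N. and Dette, H. (2014). Additive inverse regression models with convolution-type operators. *Electron. J. Stat.* **8**, 1–40.

Ma, S. and Yang, Y. (2026). Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5, École Polytechnique.

Proksch, K., Bissantz, N. and Dette, H. (2015). Confidence bands for multivariate and time dependent inverse regression models. *Bernoulli* **21**, 144–175.

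Proksch, K., Bissantz, N. and Holzmann, H. (2020). Simultaneous inference for Berkson errors-in-variables regression under fixed design. arXiv:2009.00936.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10**, 855–859.
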